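# Identifiability of Nonlinear Controlled World Models with Unknown Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint-embedding predictive architectures (JEPAs) learn world models without reconstructing observations. Their action-conditioned form is known to recover a linear Gaussian world under a spectral separation condition, given unlimited data. We prove identifiability for nonlinear dynamics, non-Gaussian states and additive noise of unknown distribution, with no spectral separation. The objective normalizes the prediction residual conditionally on the current frame and action, and then maximizes the variance of the prediction. Under a coverage condition, every maximizer recovers the state, the controlled dynamics and the noise law up to one rigid motion. Recovery is also stable. When the conditional mean of the next state has a log-concave law, an objective error $\varepsilon$ gives relative squared transition error $O(d\,\varepsilon\log^2(1/\varepsilon))$, with an absolute constant. With a sufficiently rich class of test functions, this gives sample complexity polynomial in the latent dimension $d$. In fixed dimension with Gaussian noise, realizability of the model suffices. The dynamics are then learned in mean absolute error at rate $n^{-1/2}$ up to logarithms, an exponent that state labels cannot improve.

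## 1 Introduction

A controlled world model encodes an observation and predicts how the encoding responds to an action. Such a model is most useful when the encoding is a faithful coordinate system for the physical state. Whether training produces such coordinates is the identifiability problem.

Zhang et al. (2026) study this problem for a JEPA with squared prediction loss and a standard Gaussian embedding. Their world is linear, and its states, actions and noise are Gaussian. Writing $R_\pi$ for the covariance of the predictable part of the next state, they prove that the state is recovered when $\lambda_{\min}(R_\pi)>\lambda_{\max}(R_\pi)^2$. Their error bound is inversely proportional to the gap in this inequality. They leave nonlinear dynamics and finite samples open.

These restrictions come in part from the objective. Forcing the embedding to be Gaussian rules out linear recovery of any non-Gaussian state. Whitening does not help, because it also gives linear recovery only for Gaussian states in the worlds studied by Klindt et al. (2026). Even for Gaussian states, both constraints fail when time scales are far apart (Wang and Gao, 2026).

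We therefore normalize the residual and leave the distribution of the embedding free. The reason is an information inequality. No function of the next frame can be more sensitive to a shift of the next state, relative to its own noise, than the Fisher information allows. After normalization, the prediction of every feasible model is a 1-Lipschitz function of the true prediction. Such a function cannot increase variance, and it preserves variance only if it is rigid.

Our contributions are as follows.

- **Exact identifiability.** One objective, built from conditional moments of the residual, identifies the state, the nonlinear controlled dynamics and the unknown noise law. It uses no decoder or entropy, and encoders need not be invertible or continuous (Theorem 1).
- **Stability without a spectral margin.** Near-maximizers are close to the truth. For log-concave predictions, the relative transition error is controlled by the objective error and the dimension alone (Theorem 2).
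- **Finite samples.** We give polynomial sample bounds, and the optimal exponent for the dynamics in fixed dimension (Theorem 3 and Corollary 1).

## 2 Related Work

**Identifiability of JEPAs.** Klindt et al. (2026) prove orthogonal recovery in isotropic Gaussian worlds, and Zhang et al. (2026) add actions. Wang and Gao (2026) remove the spectral restriction for passive linear Gaussian worlds. They require consecutive embeddings to be jointly Gaussian and the encoder to preserve information. We assume neither linear dynamics nor Gaussianity, and preservation of information is a conclusion.

**Nonlinear latent dynamics.** Likelihood, contrastive and distribution-matching objectives identify latent variables when the conditional law belongs to a specified family (Khemakhem et al., 2020; Zimmermann et al., 2021). The closest results to Theorem 1 are those of González Laiz et al. (2025) and Mikulasch and Zenke (2026a,b). They give affine recovery of nonlinear dynamics at the population level, with Gaussian noise as the principal case. Yao et al. (2022) treat non-Gaussian noise with independent components under a variability condition. Here the noise law is unknown and its components may be dependent.

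**Finite samples and stability.** Mhammedi et al. (2020) obtain polynomial sample bounds from nonlinear observations when the latent dynamics are linear and Gaussian. Lyu and Fu (2022) analyze contrastive nonlinear ICA with finite data. Buchholz and Schölkopf (2024) study observation maps that are nearly isometric. We know of no earlier guarantee, polynomial in the latent dimension, for recovering nonlinear dynamics under unknown noise and an unrestricted decodable observation process.

**Geometric and statistical ingredients.** Using local noise covariance as a ruler goes back to Singer and Coifman (2008) and the local whitening loss of Peterfreund et al. (2020). Those arguments linearize at small noise, whereas ours hold at every noise level. Maximizing variance over contractions is the idea of maximum variance unfolding (Weinberger and Saul, 2006; Arias-Castro and Pelletier, 2013). Our information bound is a form of the inequality of Godambe (1960). The high-dimensional analysis uses the Stein kernel of Fathi (2019) and a moment bound of Klartag (2014).

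## 3 Method

### 3.1 Problem Formulation

For a random vector, $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$ and $\|X\|_q=(\mathbb E\|X\|^q)^{1/q}$. The letter $C$ denotes an absolute constant unless stated otherwise.

**World and behavior distribution.** A transition consists of a state $z\in\mathbb R^d$, its observation $x$, an action $a$, and the next state and observation $z',x'$. The learner sees $(x,a,x')$. We call $c=(x,a)$ the context. Stationarity is not assumed.

**Assumption 1 (Additive noise).** The dynamics are
$$z'=\mu+\xi,\qquad \mu=f(z,a),$$
with $f$ measurable. The noise $\xi$ is independent of $(z,x,a)$ and has mean zero, finite variance and a positive density $p$. Its score $s=-\nabla\log p$ and the Jacobian $\nabla s$ are Lipschitz.

This allows Gaussian and logistic noise, Student noise of finite variance, and Gaussian mixtures with finitely many centers and a common covariance. The Fisher matrix $\mathbb E[ss^\top]$ is nonsingular because $\mathbb E[\xi s^\top]=I$. We use linear latent coordinates in which it is the identity. Integration by parts then gives
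$$\mathbb E\,s(\xi)=0,\qquad \mathbb E\,\nabla s(\xi)=\mathbb E\,s(\xi)s(\xi)^\top=I. \tag{1}$$

**Assumption 2 (Decodable observations).** Each observation is drawn from an unknown kernel $q(\cdot\mid z)$, independently of the past given its state. There is a measurable $h_\star$ with $h_\star(x)=z$ for $q(\cdot\mid z)$-almost every $x$ and every $z$.

This includes every invertible observation map. It also allows nuisance variables that are redrawn in each frame.

**Assumption 3 (Coverage).** The law $\nu$ of $\mu$ under the behavior policy has $V:=\operatorname{Var}\mu<\infty$, and its support is convex with nonempty interior.

After one transition the state has a positive density. The support of $\nu$ is therefore all of $\mathbb R^d$ if $f$ is continuous and onto and the policy has a positive action density. The same holds for a deterministic policy whose closed-loop map is continuous and onto. In a linear Gaussian world, Assumption 3 says exactly that $R_\pi\succ0$.

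Some coverage is necessary. If $\nu$ lies in a hyperplane and the noise is Gaussian, the normal coordinate of $z'$ is an independent Gaussian. Any measure-preserving bijection of that coordinate gives another additive-noise world with the same observations.

**Learner.** A model $M=(h,F,\psi)$ has an encoder $h$ with values in $\mathbb R^d$, a predictor $F$, and a noise head $\psi:\mathbb R^d\to\mathbb R^d$. The maps $h,F$ are measurable, and $\psi,\nabla\psi$ are Lipschitz. Let $\mathbb E_\mu$ denote expectation over $(z',x')$ for a fixed value of $\mu$. We require $\mathbb E_\mu\|h(x')\|^2$ to be locally bounded in $\mu$.

Define the prediction, the residual and the moment vector by
$$m=F(h(x),a),\qquad r=h(x')-m,$$
$$\omega_M=\big(r,\ \psi(r),\ \nabla\psi(r)-I,\ \psi(r)\psi(r)^\top-I\big).$$
The matrix entries of $\omega_M$ are treated as Euclidean coordinates. The objective is
$$\text{maximize }\operatorname{Var}m\quad\text{subject to}\quad \mathbb E[\omega_M\mid c]=0. \tag{2}$$

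For Gaussian noise one may fix $\psi(r)=r$. The constraint then says that $m$ is the least-squares prediction and that its error has conditional covariance $I$.

### 3.2 Identifiability of Nonlinear Controlled World Models

**Theorem 1 (State, transition and noise).** Under Assumptions 1–3, the optimal value of (2) is $V$, and $(h_\star,f,s)$ attains it. For every maximizer there are $Q\in O(d)$ and $b\in\mathbb R^d$ such that
$$F(h(x),a)=Qf(z,a)+b\quad\text{a.s.}$$
If $\operatorname{supp}\nu=\mathbb R^d$, or if $\psi$ is injective, then also
$$h(x')=Qz'+b\ \text{ a.s.},\qquad r=Q\xi\ \text{ a.s.},\qquad \psi(Qu)=Qs(u)\ \text{ for all }u.$$
If in addition $f,F$ are continuous and $(z,a)$ has an everywhere positive density, then $F(Qz+b,a)=Qf(z,a)+b$ for all $(z,a)$.

In the last case the learned transition kernel is a rigid copy of the true one. Every action sequence then has the correct rollout distribution. As in Zhang et al. (2026), action excitation is what extends the conclusion to counterfactual actions.

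Every world in their identifiability theorem is covered, since their spectral condition implies $0\prec R_\pi\prec I$. Centering and whitening the learned embedding returns their orthogonal form of recovery.

The proof uses the context only through $\mu$. The almost-sure conclusions therefore also hold when $f$ and $F$ take a window of past frames and actions, as when velocities are hidden.

**Proof sketch.** The law of $x'$ given the context depends only on $\mu$, so a feasible prediction is a function $\Phi(\mu)$. Differentiating the constraint gives $\nabla\Phi=\mathbb E_\mu[\psi(r)s(\xi)^\top]$. This is the cross-covariance of two white vectors, so $\Phi$ is 1-Lipschitz. Maximal variance makes $\Phi$ rigid, which in turn forces $\psi(r)=Qs(\xi)$. Varying $\mu$ in this identity determines the encoder. Appendix A has the details.

### 3.3 Approximate Identifiability

For $L,H\ge1$, call a model *$(L,H)$-regular* if $\psi$ and $\nabla\psi$ are $L$-Lipschitz (the latter in operator norm) and
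$$\mathbb E_\mu\|h(x')-\mathbb E_\mu h(x')\|^2\le H^2\quad\text{for all }\mu.$$
Its constraint error and relative variance deficit are
$$\kappa=\big\|\mathbb E[\omega_M\mid c]\big\|_2,\qquad \Delta=\big(1-\operatorname{Var}m/V\big)_+ .$$

Call $\nu$ *nearly log-concave* if its density lies between two positive multiples of a log-concave density. This includes every positive continuous density on a convex body, however many modes it has.

**Theorem 2 (Quantitative identifiability).** Let Assumptions 1–3 hold, let $M$ be $(L,H)$-regular, and let $\varepsilon\in(0,\frac12]$ satisfy
$$\varepsilon\ \ge\ \Delta+16L^2H^2(1+V^{-1/2})\,\kappa .$$
Write $e_{\rm tr}=m-Q\mu-b$ and $e_{\rm rep}=h(x')-Qz'-b$.

**(a)** If $\nu$ is log-concave, there are $Q\in O(d)$ and $b$ with
$$\mathbb E\|e_{\rm tr}\|^2\le C\,d\,\varepsilon\log^2(1/\varepsilon)\,V .$$

**(b)** If $\nu$ is nearly log-concave, there are $Q\in O(d)$ and $b$ with
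$$\mathbb E\|e_{\rm tr}\|\le C_\nu\,\varepsilon\sqrt V,\qquad \mathbb E\|e_{\rm tr}\|^2\le C_\nu\,\varepsilon\log(1/\varepsilon)\,V .$$
The constant $C_\nu$ depends only on $\nu$ and is unchanged when $\nu$ is rescaled.

**(c)** Suppose that the symmetric parts of $\nabla s$ and $\nabla\psi$ are at least $I/L$. Suppose also that $\nu$ has a density with finite Fisher information $I_\nu=\mathbb E\|\nabla\log\nu(\mu)\|^2$. Then, for every $Q\in O(d)$ and $b$,
$$\mathbb E\|e_{\rm rep}\|^2\le C\,dHL^4(1+I_\nu)^{3/2}\Big(\kappa+\mathbb E\big[\|e_{\rm tr}\|^2+\|e_{\rm tr}\|\,\|\nabla\log\nu(\mu)\|\big]\Big).$$

No spectral gap or condition number appears in (a). Combining (a) and (c) by Cauchy–Schwarz bounds the squared state error by $\sqrt\varepsilon\log(1/\varepsilon)$ times a polynomial in $d,L,H,V,I_\nu$.

If $\|\nabla\log\nu(\mu)\|$ has an exponential moment, truncating it at a multiple of $\log(1/\varepsilon)$ in (c) and using (b) gives squared state error $O(\varepsilon\log(1/\varepsilon))$. This order is optimal up to the logarithm. To see this, take Gaussian noise, $f(z,a)=a$, and observations that contain an independent $\zeta\sim\mathcal N(0,I)$. The encoder $\sqrt{1-\Delta}\,z+\sqrt\Delta\,\zeta$, with its least-squares predictor, has $\kappa=0$ and deficit $\Delta$. Its squared state error is at least $d\Delta$.

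**Proof sketch.** A one-step correction of the prediction gives a map $\Phi(\mu)$ whose Jacobian is nearly contractive on average. For (b), we integrate along segments joining independent points and recover inner products from distances. In high dimension these segments pass through regions of exponentially small probability, so (a) needs another argument. We apply a variance inequality to two opposite linear tilts of $\nu$ and add the results. The first-order terms cancel, and the remainder shows that the linear part of $\Phi$ carries almost all its variance. Part (c) follows from near-equality in the information bound. Appendix B has the details.

### 3.4 Finite-Sample Identifiability

Let $\mathcal M$ be a finite class of models with $\|h\|,\|F\|\le H$, $\|\psi(0)\|\le L$, and $\psi,\nabla\psi$ both $L$-Lipschitz. Then $\|\omega_M\|\le W:=17\sqrt d\,L^2H^2$. Let $\mathcal G$ be a finite class of test functions of the context, also bounded by $W$.

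Given $n\ge2$ independent transitions, with empirical mean $\widehat{\mathbb E}$, put
$$\ell=\log\frac{4|\mathcal M||\mathcal G|}{\delta},\qquad \epsilon_n=W\sqrt{\ell/n},\qquad \widehat D(M)=\max_{g\in\mathcal G}\widehat{\mathbb E}\big[2\langle g(c),\omega_M\rangle-\|g(c)\|^2\big].$$
This is a standard minimax test of conditional moments (Dikkala et al., 2020). The estimator $\widehat M$ maximizes the sample variance of $m$ among models with $\widehat D(M)\le17\epsilon_n^2$.

**Assumption 4 (Richness).**

1. Some $M_0\in\mathcal M$ has $\kappa(M_0)\le\epsilon_n$ and $\operatorname{Var}m_0\ge V-\epsilon_n$.
2. For each $M\in\mathcal M$, some $g\in\mathcal G$ is within $\epsilon_n$ of $\mathbb E[\omega_M\mid c]$ in $L^2$.

If $z,\mu,\xi$ have exponential tails, the true model clipped at $H=O(\log n)$ satisfies the first condition. The second extends the predictor-richness assumption of Zhang et al. (2026) to the other moments in $\omega_M$.

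**Theorem 3 (Finite samples).** Under Assumptions 1–4, with probability at least $1-\delta$, the model $\widehat M$ satisfies the hypothesis of Theorem 2 with
$$\varepsilon=C\sqrt d\,L^4H^4(1+V^{-1})\sqrt{\ell/n},$$
provided this number is at most $\frac12$. In particular, for log-concave $\nu$ and $\eta\in(0,1)$,
$$n=\widetilde O\big(d^3L^8H^8(1+V^{-1})^2\,\ell/\eta^2\big)$$
transitions suffice for $\mathbb E\|e_{\rm tr}\|^2\le\eta V$. Under the additional conditions of Theorem 2(c), the state is also recovered from polynomially many transitions.

Here $H$ is the size of the state in units of the noise, so the bound is polynomial in the signal-to-noise ratio as well. The observation process enters only through the function classes.

In fixed dimension with Gaussian noise, suitable test functions can be built from the model class itself.

**Corollary 1 (Realizability suffices).** Let Assumptions 1–2 hold with Gaussian noise. Let $\nu$ be nearly log-concave and let $z$ have exponential tails. Given any finite class $\mathcal M$ of pairs $(h,F)$ containing $(h_\star,f)$, there is an estimator of the above form such that, for large $n$ and with probability at least $1-\delta$,
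$$\min_{Q,b}\ \mathbb E\big\|\widehat F(\widehat h(x),a)-Qf(z,a)-b\big\|\le(\log n)^{C'}\sqrt{\frac{\log(2|\mathcal M|/\delta)}{n}} .$$
The constant $C'$ and the threshold on $n$ depend only on the latent world.

The exponent $\frac12$ cannot be improved even when states are observed. Multiplying $f$ by $1+n^{-1/2}$ changes the law of $n$ transitions by a bounded Kullback–Leibler divergence. It also changes the mean distance between predictions by order $n^{-1/2}$, which no rigid motion can undo.

**Proof sketch.** Bernstein's inequality shows that the test accepts $M_0$ and rejects every model with $\kappa>9\epsilon_n$. For the corollary, the required conditional moments are Gaussian convolutions of bounded functions, so polynomials of polylogarithmic degree approximate them. Appendix C has the details.

## 4 Conclusion

Normalizing prediction residuals and maximizing the variance of predictions identifies nonlinear controlled worlds under unknown additive noise. A coverage condition takes the place of spectral separation, and the result holds with finite data.

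These theorems concern objective (2), which differs from the LeJEPA loss, and they do not address efficient optimization. The noise must be additive and nondegenerate, and the state must be decodable. Polynomial dependence on dimension is proved only for log-concave $\nu$ under Assumption 4. Our constant $C_\nu$ can be exponential in $d$. Quantitative recovery of the state, unlike that of the dynamics, uses strongly log-concave noise, and we do not claim that its sample rate is optimal.

## Appendix A: Proof of Theorem 1

Given $c$, the pair $(z',x')$ has density $p_\mu=p(z'-\mu)$ with respect to $\lambda=dz'\,q(dx'\mid z')$. We abbreviate $s=s(\xi)$ inside expectations.

**Lemma 1 (Information bound).** Let $T(x')$ be a vector with $\mathbb E_\mu\|T\|^2$ locally bounded. Then $\mu\mapsto\mathbb E_\mu T$ is $C^1$, with Jacobian $\mathbb E_\mu[Ts^\top]$, and
$$\|\mathbb E_\mu[Ts^\top]\|_{\rm op}^2\le\|\mathbb E_\mu[TT^\top]\|_{\rm op}.$$

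*Proof.* The inequality follows from Cauchy–Schwarz and $\mathbb E ss^\top=I$. Since $\nabla_\mu p_\mu=s(z'-\mu)p_\mu$, Fubini's theorem gives
$$\mathbb E_{\mu+u}T-\mathbb E_\mu T=\int_0^1\mathbb E_{\mu+tu}[Ts^\top]\,u\,dt .$$
Absolute convergence again follows from Cauchy–Schwarz.

Each entry of $\mathbb E_\mu[Ts^\top]$ is an $L^2(\lambda)$ inner product of components of $T\sqrt{p_\mu}$ and $(s\sqrt p)(z'-\mu)$. The first factor is locally bounded in $L^2$ and pointwise continuous in $\mu$, hence weakly continuous. The second is strongly continuous, by continuity of translation. So the inner product is continuous. ∎

For any model, define
$$\Psi(\mu)=\mathbb E_\mu h(x'),\qquad r_0=h(x')-\Psi(\mu),\qquad \Phi(\mu)=\Psi(\mu)+\mathbb E_\mu\psi(r_0).$$
The map $\Phi$ is the population version of the classical one-step location estimator.

**Lemma 2 (Jacobian of the corrected prediction).** The map $\Phi$ is $C^1$, and
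$$\nabla\Phi=\big(I-\mathbb E_\mu\nabla\psi(r_0)\big)\nabla\Psi+\mathbb E_\mu[\psi(r_0)s^\top]. \tag{3}$$

*Proof.* Let $G(\mu,u)=\mathbb E_\mu\psi(h(x')-u)$. Its partial Jacobians are $\mathbb E_\mu[\psi(h(x')-u)s^\top]$ and $-\mathbb E_\mu\nabla\psi(h(x')-u)$. Both are continuous in $\mu$ by Lemma 1, and both are uniformly Lipschitz in $u$. Hence $G$ is $C^1$. Apply the chain rule to $\Phi(\mu)=\Psi(\mu)+G(\mu,\Psi(\mu))$. ∎

**Proof of Theorem 1.** By (1), the model $(h_\star,f,s)$ is feasible and has value $V$.

*Transition.* Take a feasible model and let $K=\operatorname{supp}\nu$. Almost surely, the constraints give $m=\Psi(\mu)=\Phi(\mu)$ and $r=r_0$. By (3) and Lemma 1,
$$\nabla\Phi(\mu)=\mathbb E[\psi(r)s^\top\mid c],\qquad\|\nabla\Phi(\mu)\|_{\rm op}\le1 .$$
Continuity extends the inequality to $K$, and convexity makes $\Phi$ 1-Lipschitz on $K$. For an independent copy $\tilde\mu$ of $\mu$,
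$$\operatorname{Var}m=\tfrac12\mathbb E\|\Phi(\mu)-\Phi(\tilde\mu)\|^2\le\tfrac12\mathbb E\|\mu-\tilde\mu\|^2=V .$$
At a maximizer, $\Phi$ preserves the distance of almost every pair, and hence of every pair in $K$. Therefore $\Phi(\mu)=Q\mu+b$ on $K$ for some $Q\in O(d)$ and $b$. Since $K$ is the closure of its interior, $\nabla\Phi=Q$ on $K$.

*State and noise.* It follows that
$$\mathbb E[\|\psi(r)-Qs\|^2\mid c]=2d-2\operatorname{tr}(Q^\top Q)=0 .$$
Put $e=h(x')-Qz'-b$, so that $r=Q(z'-\mu)+e$. Since $p>0$, the identity $\psi(Q(z'-\mu)+e)=Qs(z'-\mu)$ holds $\nu\otimes\lambda$-almost everywhere. By Fubini's theorem and continuity in $\mu$, for $\lambda$-almost every $(z',x')$,
$$\psi(Qu+e)=Qs(u)\quad\text{for all }u\in z'-K. \tag{4}$$

Suppose first that $K=\mathbb R^d$. If $e_1,e_2$ both occur in (4), then $t=Q^\top(e_1-e_2)$ is a period of $s$. So $p(u+t)/p(u)$ is constant, and integration shows that the constant is one. A probability density has no nonzero period, so $e_1=e_2$.

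Suppose instead that $\psi$ is injective. Then (4) gives $e_1=e_2$ whenever $z_1'-K$ and $z_2'-K$ meet. This happens whenever $\|z_1'-z_2'\|$ is below a fixed positive radius. The states for which (4) holds are dense, so chaining shows that $e$ is constant.

In both cases $0=\mathbb Er=Q\,\mathbb E\xi+e$ gives $e=0$. Thus $r=Q\xi$, and (4) gives $\psi(Qu)=Qs(u)$ everywhere.

*All actions.* The identity $h=Qz+b$ holds $\lambda$-almost everywhere, so it applies to the current frame when $z$ has a density. Hence $F(Qz+b,a)=Qf(z,a)+b$ almost surely. Continuity and full support extend this to every $(z,a)$. ∎

## Appendix B: Proof of Theorem 2

For a $C^1$ map $\Phi$, write $\beta=(\|\nabla\Phi\|_{\rm op}^2-1)_+$.

**Lemma 3 (Approximate contraction).** Under the hypotheses of Theorem 2, let $v=\|\mathbb E[\omega_M\mid c]\|$ and $J=\mathbb E[\psi(r)s^\top\mid c]$. Then $\Phi$ is Lipschitz and, almost surely,
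$$\|\Phi(\mu)-m\|\le3Lv,\qquad\|\nabla\Phi(\mu)-J\|_{\rm op}\le3LHv. \tag{5}$$
Moreover $\|\Phi(\mu)-m\|_2\le\varepsilon\sqrt V$ and
$$\|\beta(\mu)\|_2\le\varepsilon,\qquad\operatorname{Var}\Phi(\mu)\ge(1-\varepsilon)V. \tag{6}$$

*Proof.* Apply Lemma 1 to $r_0$ and to $\psi(r_0)-\psi(0)$, using $\mathbb Es=0$. This gives $\|\nabla\Psi\|_{\rm op}\le H$ and $\|\mathbb E_\mu[\psi(r_0)s^\top]\|_{\rm op}\le LH$. By (3), $\|\nabla\Phi\|_{\rm op}\le3LH$ everywhere.

Next, $\|r-r_0\|=\|\Psi(\mu)-m\|\le v$. Consequently
$$\|\mathbb E_\mu\psi(r_0)\|\le(1+L)v,\qquad\|I-\mathbb E_\mu\nabla\psi(r_0)\|_{\rm op}\le(1+L)v,$$
$$\|\mathbb E_\mu[\psi(r_0)s^\top]-J\|_{\rm op}\le Lv .$$
These estimates prove (5).

Lemma 1 gives $\|J\|_{\rm op}\le\sqrt{1+v}$, so $\|\nabla\Phi\|_{\rm op}\le1+4LHv$. Hence
$$\beta\le(3LH+1)\,4LHv\le16L^2H^2v .$$
Finally, $\|v\|_2=\kappa$, so $\|\Phi-m\|_2\le3L\kappa$ and $\operatorname{Var}\Phi\ge(1-\Delta)V-6L\kappa\sqrt V$. The remaining claims follow from the lower bound on $\varepsilon$. ∎

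The next three lemmas concern an arbitrary Lipschitz $C^1$ map $\Phi:\mathbb R^d\to\mathbb R^d$. We use the following published result.

**Fact (Fathi, 2019; Klartag, 2014).** Let $\sigma$ be a centered log-concave law on a bounded convex set, with a smooth density bounded above and away from zero. There is a positive semidefinite matrix field $\tau$ such that $\mathbb E_\sigma\tau=\operatorname{Cov}(\sigma)$ and
$$\operatorname{Var}_\sigma\phi\le\mathbb E_\sigma\langle\tau\nabla\phi,\nabla\phi\rangle,\qquad\|\theta^\top\tau\theta\|_{L^4(\sigma)}\le C\,\theta^\top\operatorname{Cov}(\sigma)\,\theta$$
for all $C^1$ functions $\phi$ and vectors $\theta$.

The field $\tau$ is the moment-map Stein kernel. The first inequality is the Brascamp–Lieb inequality for the moment map, and the second is Klartag's moment bound.

**Lemma 4 (Variance inequality).** For every log-concave density $\sigma$,
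$$\operatorname{Var}_\sigma\Phi\le\big(1+C\|\beta\|_{L^{4/3}(\sigma)}\big)\operatorname{Var}_\sigma\mu .$$

*Proof.* The claim is translation invariant. For $\sigma$ as in the Fact, summing over the components of $\Phi$ gives
$$\operatorname{Var}_\sigma\Phi\le\mathbb E_\sigma\operatorname{tr}(\nabla\Phi\,\tau\,\nabla\Phi^\top)\le\mathbb E_\sigma[(1+\beta)\operatorname{tr}\tau].$$
Now use $\mathbb E_\sigma\operatorname{tr}\tau=\operatorname{Var}_\sigma\mu$, the bound $\|\operatorname{tr}\tau\|_{L^4(\sigma)}\le C\operatorname{Var}_\sigma\mu$, and Hölder's inequality.

For general $\sigma$, convolve with a small Gaussian and condition on a large ball. These approximations converge weakly and in second moment. Since $\Phi$ is Lipschitz and $\beta$ is bounded and continuous, both sides converge. ∎

**Lemma 5 (Rigidity for log-concave laws).** If $\nu$ is log-concave and (6) holds with $0<\varepsilon\le\frac12$, then some $Q\in O(d)$ and $b$ satisfy
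$$\mathbb E\|\Phi(\mu)-Q\mu-b\|^2\le Cd\,\varepsilon\log^2(1/\varepsilon)\,V .$$

*Proof.* Center $\mu$ and $\Phi$. Put $R=\operatorname{Cov}\mu$, $u=R^{-1/2}\mu$ and $N=\mathbb E[\Phi u^\top]$. We use two standard properties of log-concave laws: $\mathbb E\|\mu\|^4\le CV^2$, and $\mathbb P(|\theta^\top u|>y)\le e^{1-y}$ for unit vectors $\theta$. Lemma 4 gives
$$\mathbb E\|\Phi\|^2\le(1+C\varepsilon)V. \tag{7}$$

Fix a unit vector $\theta$. Let $t=\pm\alpha$, where $\alpha=c_0/\log(1/\varepsilon)$ and $c_0$ is a small absolute constant. Define
$$w_0=1+t\,\theta^\top u,\qquad w=(w_0)_+,\qquad Z=\mathbb Ew .$$
The tail bound gives $\|w-w_0\|_2\le\varepsilon$, $\|w\|_3\le C$ and $1\le Z\le1+\varepsilon$.

The law $\sigma=w\nu/Z$ is log-concave. By Hölder's inequality, $\mathbb E[w\beta^{4/3}]\le\|w\|_3\|\beta\|_2^{4/3}$, so $\|\beta\|_{L^{4/3}(\sigma)}\le C\varepsilon$. Also $\mathbb E[w\|\mu\|^2]\le CV$. Multiplying Lemma 4 for $\sigma$ by $Z$ gives
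$$\mathbb E[w\|\Phi\|^2]-\frac{\|\mathbb E[w\Phi]\|^2}{Z}\le\mathbb E[w\|\mu\|^2]-\frac{\|\mathbb E[w\mu]\|^2}{Z}+C\varepsilon V .$$

Replace $w$ by $w_0$ and $Z$ by $1$. The first term can only decrease. Each of the other three changes by at most $C\varepsilon V$, by Cauchy–Schwarz and (7). Since $\mathbb E[w_0\Phi]=tN\theta$ and $\mathbb E[w_0\mu]=tR^{1/2}\theta$, we obtain
$$\mathbb E[w_0\|\Phi\|^2]-\alpha^2\|N\theta\|^2\le\mathbb E[w_0\|\mu\|^2]-\alpha^2\theta^\top R\theta+C\varepsilon V .$$
Averaging over the two signs of $t$ replaces $w_0$ by $1$. By (6),
$$\alpha^2\,\theta^\top(R-N^\top N)\theta\le V-\mathbb E\|\Phi\|^2+C\varepsilon V\le C\varepsilon V .$$

Thus $X=N^\top N-R$ satisfies $X\succeq-\gamma I$, where $\gamma=C\varepsilon V/\alpha^2$. The vector $Nu$ is the orthogonal projection of $\Phi$ onto linear functions, so (7) gives
$$\operatorname{tr}X+\mathbb E\|\Phi-Nu\|^2\le\gamma .$$
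Write $N=Q(N^\top N)^{1/2}$ with $Q\in O(d)$. The Powers–Størmer inequality states that $\|S^{1/2}-T^{1/2}\|_F^2\le\operatorname{tr}|S-T|$ for $S,T\succeq0$. It gives
$$\mathbb E\|Nu-Q\mu\|^2=\|(N^\top N)^{1/2}-R^{1/2}\|_F^2\le\operatorname{tr}|X|\le\operatorname{tr}X+2d\gamma .$$
Adding the two orthogonal errors yields $\mathbb E\|\Phi-Q\mu\|^2\le(2d+1)\gamma$. ∎

**Lemma 6 (Rigidity for nearly log-concave laws).** If $\nu$ is nearly log-concave and (6) holds with $0<\varepsilon\le\frac12$, then some $Q\in O(d)$ and $b$ satisfy
$$\mathbb E\|\Phi-Q\mu-b\|\le C_\nu\varepsilon\sqrt V,\qquad\mathbb E\|\Phi-Q\mu-b\|^2\le C_\nu\varepsilon\log(1/\varepsilon)V .$$

*Proof.* Center $\mu$ and $\Phi$, and rescale both so that $V=1$. This leaves $\|\beta\|_2$ unchanged. Constants in this proof depend on the rescaled law. For an independent copy $\tilde\mu$, write $\tilde\Phi=\Phi(\tilde\mu)$ and
$$D=\|\mu-\tilde\mu\|^2-\|\Phi-\tilde\Phi\|^2 .$$
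Integration along the segment gives
$$D_-\le\|\mu-\tilde\mu\|^2\int_0^1\beta\big(t\mu+(1-t)\tilde\mu\big)\,dt .$$

Let $\nu_0$ be the comparable log-concave density. By symmetry it suffices to treat $t\ge\frac12$. With $u=t\mu+(1-t)\tilde\mu$, log-concavity gives
$$\nu_0(\mu)\nu_0(\tilde\mu)\le\nu_0(u)\,\nu_0(\mu)^{1-t}\nu_0(\tilde\mu)^t\le\|\nu_0\|_\infty^{1/2}\,\nu_0(u)\,\nu_0(\tilde\mu)^{1/2}.$$
Change variables from $\mu$ to $u$. The Jacobian is at most $2^d$, and $\|\mu-\tilde\mu\|\le2\|u-\tilde\mu\|$. Since $\nu_0$ decays exponentially,
$$\mathbb ED_-\le C\int\beta(u)(1+\|u\|^2)\,\nu_0(u)\,du\le C\varepsilon .$$
We also have $\mathbb ED=2(1-\mathbb E\|\Phi\|^2)\le2\varepsilon$. Hence $\mathbb E|D|\le C\varepsilon$ and $\mathbb E\|\Phi\|^2\le1+C\varepsilon$.

Let $k=\langle\mu,\tilde\mu\rangle-\langle\Phi,\tilde\Phi\rangle$. Then
$$-2k=D-\mathbb E[D\mid\mu]-\mathbb E[D\mid\tilde\mu]+\mathbb ED,$$
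so $\mathbb E|k|\le C\varepsilon$. Choose a bounded vector function $\phi$ with $\mathbb E[\phi(\mu)\mu^\top]=I$, for example a linear image of $\mu\mathbf 1\{\|\mu\|\le y\}$ with $y$ large. Put $N=\mathbb E[\phi\Phi^\top]$. Then
$$\mu-N\Phi=\mathbb E[\phi(\tilde\mu)\,k\mid\mu],\qquad I-NN^\top=\mathbb E[(\mu-N\Phi)\phi^\top].$$
So $\mathbb E\|\mu-N\Phi\|\le C\varepsilon$ and $\|I-NN^\top\|_{\rm op}\le C\varepsilon$. Polar decomposition gives $Q\in O(d)$ with $\|N-Q^\top\|_{\rm op}\le C\varepsilon$, which proves the first bound.

For the second, use
$$\mathbb E\|\Phi-Q\mu\|^2=\mathbb E\|\Phi\|^2-1+2\,\mathbb E\langle Q\mu,Q\mu-\Phi\rangle .$$
On $\{\|\mu\|\le C\log(1/\varepsilon)\}$, the first bound controls the last term by $C\varepsilon\log(1/\varepsilon)$. The complement contributes at most $C\varepsilon$, by Cauchy–Schwarz and the exponential tail of $\mu$. ∎

**Proof of Theorem 2.** Parts (a) and (b) follow from Lemmas 3, 5 and 6 and the triangle inequality. We prove (c). Note that $\kappa\le1$.

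Let $w(\mu)=\mu-Q^\top(\Phi(\mu)-b)$. By (5), $\|w\|\le\|e_{\rm tr}\|+3Lv$. Using (5) again, together with $\mathbb E\|\psi(r)\|^2\le d+d\kappa$,
$$\mathbb E\|\psi(r)-Qs\|^2=\mathbb E\|\psi(r)\|^2+d-2\,\mathbb E\operatorname{tr}(Q^\top J)\le2\,\mathbb E\operatorname{div}w+7dLH\kappa .$$
Since $w$ is Lipschitz, integration by parts gives $\mathbb E\operatorname{div}w=-\mathbb E\langle w,\nabla\log\nu\rangle$. Therefore
$$\mathbb E\|\psi(r)-Qs\|^2\le2\,\mathbb E\big[\|e_{\rm tr}\|\|\nabla\log\nu\|\big]+\big(6L\sqrt{I_\nu}+7dLH\big)\kappa. \tag{8}$$

Strong monotonicity makes $\psi$ a bijection with $L$-Lipschitz inverse. We have $e_{\rm rep}=r-Q\xi+e_{\rm tr}$, and $\psi^{-1}(Qs(\xi))-Q\xi$ is a function of $\xi$ alone. Hence
$$\mathbb E\operatorname{Var}(e_{\rm rep}\mid\xi)\le2L^2\,\mathbb E\|\psi(r)-Qs\|^2+2\,\mathbb E\|e_{\rm tr}\|^2. \tag{9}$$

Now exchange the roles of signal and noise. The error $e_{\rm rep}$ is a function of $(z',x')$, whose density given $\xi$ is $\nu(z'-\xi)$ with respect to $\lambda$. So $\bar e(\xi)=\mathbb E[e_{\rm rep}\mid\xi]$ has weak Jacobian
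$$\nabla\bar e=-\mathbb E\big[(e_{\rm rep}-\bar e)\,\nabla\log\nu(\mu)^\top\mid\xi\big].$$
Fubini's theorem justifies this because $I_\nu<\infty$ and $\mathbb E[\|e_{\rm rep}\|^2\mid\xi]$ is locally integrable. By Cauchy–Schwarz, $\|\nabla\bar e\|_F^2\le I_\nu\operatorname{Var}(e_{\rm rep}\mid\xi)$.

Since $\nabla s\succeq I/L$, the Brascamp–Lieb inequality gives $\operatorname{Var}\bar e\le L\,\mathbb E\|\nabla\bar e\|_F^2$. The law of total variance then yields
$$\operatorname{Var}e_{\rm rep}\le(1+LI_\nu)\,\mathbb E\operatorname{Var}(e_{\rm rep}\mid\xi). \tag{10}$$
Finally, $\|\mathbb Ee_{\rm rep}\|\le\kappa+\|e_{\rm tr}\|_2$. Combining this with (8)–(10) proves (c). ∎

## Appendix C: Proofs of Theorem 3 and Corollary 1

**Proof of Theorem 3.** Put $g_M=\mathbb E[\omega_M\mid c]$. The variable $2\langle g,\omega_M\rangle-\|g\|^2$ has mean
$$2\,\mathbb E\langle g,g_M\rangle-\|g\|_2^2=\kappa(M)^2-\|g-g_M\|_2^2 .$$
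Its absolute value is at most $3W^2$, and its second moment is at most $9W^2\|g\|_2^2$. By Bernstein's inequality, its empirical mean is within $5\epsilon_n\|g\|_2+4\epsilon_n^2$ of its expectation, except with probability $2e^{-\ell}$.

The unbiased sample variance of $m$ is a U-statistic with kernel in $[0,2H^2]$. By Hoeffding's inequality it is within $\epsilon_n$ of $\operatorname{Var}m$, except with probability $2e^{-\ell}$. A union bound makes all these estimates hold together with probability at least $1-\delta$.

On this event $M_0$ passes the test, because
$$\widehat D(M_0)\le\max_{y\ge0}\big(7\epsilon_ny-y^2+4\epsilon_n^2\big)\le17\epsilon_n^2 .$$
If $M$ passes the test, choose $g$ within $\epsilon_n$ of $g_M$. Then
$$\kappa^2-\epsilon_n^2-5\epsilon_n(\kappa+\epsilon_n)-4\epsilon_n^2\le17\epsilon_n^2,$$
which implies $\kappa\le9\epsilon_n$.

Comparison with $M_0$ gives $\operatorname{Var}\widehat m\ge V-3\epsilon_n$. Thus $\widehat M$ has $\Delta\le3\epsilon_n/V$ and $\kappa\le9\epsilon_n$. Every model in $\mathcal M$ is $(L,H)$-regular, so Theorem 2 applies with the stated $\varepsilon$. ∎

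**Proof of Corollary 1.** Constants here depend on the latent world. Fix $\psi(r)=r$ and $L=1$. Project the outputs of every $h$ and $F$ onto the ball of radius $H=C\log n$.

By the exponential tails, $z,\mu,z'$ all lie in this ball with probability at least $1-n^{-4}$. On that event the clipped true model $M_0$ has $m_0=\mu$ and $r=\xi$. Hölder's inequality on the complement gives the first condition of Assumption 4 for large $n$.

For any clipped model, each entry of $\mathbb E[\omega_M\mid c]$ is a polynomial of degree at most two in $m$. Its coefficients have the form $\mathbb E\,\phi(\mu+\xi)$, where the expectation is over $\xi$ and $|\phi|\le CH^2$.

The $k$th derivative of such a coefficient in a unit direction $\theta$ is $\mathbb E[\phi(\mu+\xi)\,\mathrm{He}_k(\theta^\top\xi)]$, where $\mathrm{He}_k$ is the Hermite polynomial. This is at most $CH^2\sqrt{k!}$ in absolute value. On the ball of radius $H$, the Taylor remainder of order $k$ is therefore at most $CH^{k+2}/\sqrt{k!}$. This is below $n^{-2}$ for some $k=O(\log^2n)$.

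Let $\mathcal G$ consist of polynomials of degree at most $k+2$ in the predictions of two models from $\mathcal M$, projected onto the ball of radius $W$. Take their coefficients from a grid in $[-CH^2,CH^2]$ of mesh $n^{-2}(CH)^{-k-2}$. Then
$$\log|\mathcal G|\le2\log|\mathcal M|+(\log n)^{O(d)} .$$

Using the pair $(M_0,M)$, some member of $\mathcal G$ approximates $\mathbb E[\omega_M\mid c]$ within $O(1/n)$ wherever $m_0=\mu$. The remaining contexts contribute at most $2Wn^{-2}$ in $L^2$. So the second condition of Assumption 4 also holds for large $n$.

Theorem 3 and Theorem 2(b) now give the bound whenever $\varepsilon\le\frac12$. Otherwise the error is at most $H+\mathbb E\|\mu\|\le2\varepsilon(H+\mathbb E\|\mu\|)$, which gives the same bound after increasing $C'$. ∎
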